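# Constrained Resource Assignments with Steady and Bursty Capacity: Competitive Ratios Tight up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online $k$-constrained bipartite matching problem of Berger, Gross, Harks, and Tenbusch, a perfect matching of $K_{n,n}$ is maintained under changing nonnegative edge weights. At most $k$ edges, $2\le k\le n$, may be replaced per time slot. The best deterministic competitive ratio is of order $k/n$, but the known hard instance has zero weights in all slots except one. We ask what can be achieved when the *capacity* of a slot, the weight of its best unconstrained matching, is spread more evenly over time. For every distribution of capacities, we determine the optimal randomized competitive ratio against an oblivious adversary, up to an absolute constant factor. For constant capacity and otherwise adversarial weights it is $\Theta\big(k/n+\sqrt{k/(n\log n)}\big)$, whereas the deterministic ratio remains $\Theta(k/n)$. A single algorithm attains all these bounds without knowing the distribution. Its main property holds on every input: the quotient of the off-line weight and the expected online weight in a slot is $O(\log n)$ on average over the slots. With elastic reconfiguration costs, in contrast, neither steady capacity nor randomization improves the ratio in the limit $n\to\infty$.

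*Keywords:* matchings; reconfiguration; online algorithms; randomized algorithms; competitive analysis

## 1. Introduction

A base station in a wireless network repeatedly assigns channels to terminals. Channel qualities change quickly, and each reassignment has to be signaled, so only a few assignments can be altered at a time. Berger et al. (2016) model this situation by the online $k$-constrained bipartite matching problem. They give a $\lfloor k/2\rfloor/n$-competitive algorithm and show that, for $k<n$, no deterministic algorithm does better than $(k-1)/n$.

Their hard instance consists of a long silence followed by one valuable slot. The off-line solution uses the silence to move into position. A loaded cell should look quite different. Its capacity is a sum over many terminals and can be nearly constant even if individual channels are unpredictable. This raises the question of how much of the loss $k/n$ is caused by unpredictable weights, and how much by fluctuating capacity.

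In this paper, we answer the question up to constant factors. We prescribe only the multiset of slot capacities. Their order and all edge weights are left to the adversary.

### 1.1. Related Work

The budget-constrained problem is due to Berger et al. (2010, 2016). We know of no published improvement on the order of their competitive ratio under assumptions on the capacities. Multistage problems with additive costs or bonuses for changes were studied by Gupta et al. (2014) and Bampis et al. (2019). Hard limits on movement appear in online convex optimization (Badiei et al. 2015) and in prediction with expert advice (Altschuler and Talwar 2018). The logarithmic price of committing to one of many candidates goes back to Awerbuch et al. (1996). Our hard instances use the candidate elimination familiar from that area.

Technically, the closest work is that of Bhattacharya et al. (2023). They maintain approximately feasible fractional solutions to changing packing and covering constraints, with total movement within a logarithmic factor of the optimum. They also round these solutions for bipartite matching. In their setting, quality is prescribed in every step and movement is amortized. In ours, movement is limited in every step, by the same budget as for the off-line solution, so the loss has to be taken in quality.

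From their work we borrow the combination of multiplicative increases with projections, and the idea of charging the projections to the increases. We also use the normalized update of Soft-Bayes (Orseau et al. 2017), the additive share of Herbster and Warmuth (1998), row and column scaling as in Helmbold and Warmuth (2009), and a simple form of contention resolution (see Chekuri et al. 2014). The average of quotients in Theorem 1 is the proportional fairness measure used by Banerjee et al. (2022), with time slots in the role of agents.

### 1.2. Our Contribution and Organization

Section 2 contains the model. In §3, we give a randomized algorithm that always respects the budget and that no oblivious adversary can harm badly in many slots. For every integer $1\le j\le n$, its expected weight falls behind the off-line solution by a factor of more than $60j$ in only an $O\big((1+\ln(n/j))/j\big)$ fraction of the slots.

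In §4, we deduce a formula for the optimal competitive ratio under any distribution of capacities, up to an absolute constant factor (Theorem 2). Table 1 lists some special cases. For fixed $k$ and constant capacity, the guarantee improves from order $1/n$ to order $1/\sqrt{n\log n}$.

**Table 1. Order of the Optimal Competitive Ratio for $2\le k\le n$**

| Capacities | Deterministic | Randomized |
|---|---|---|
| Arbitrary | $k/n$ (Berger et al. 2016) | $k/n$ |
| Standard deviation at most the mean | $k/n$ | $k/n+(k/n)^{2/3}(\ln n)^{-1/3}$ |
| Maximum at most $\rho$ times the mean, $\rho\in\{1,\dots,n\}$ | $k/n$ | $k/n+\sqrt{k/(\rho n\ln(nk/\rho))}$ |
| Constant | $k/n$ | $k/n+\sqrt{k/(n\ln n)}$ |

In §5, we show that for elastic reconfiguration costs the optimal ratio converges, as $n\to\infty$, to an explicit constant that does not depend on the capacities.

## 2. The Model

Let $K_{n,n}$ have vertex classes $U=\{u_1,\dots,u_n\}$ and $V=\{v_1,\dots,v_n\}$. An input consists of an initial perfect matching $M^0$ and nonnegative edge weights $w^1,\dots,w^T$, not all zero. An online algorithm sees $w^t$ and then chooses a perfect matching $M^t$. The input does not depend on the algorithm's random choices.

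We write ALG for the algorithm's objective value and OPT for the off-line optimum. An algorithm is *$\alpha$-competitive* on a class of inputs if $\mathbb E[\mathrm{ALG}]\ge\alpha\,\mathrm{OPT}$ on each of them.

### 2.1. Budget-Constrained Matching

Let $2\le k\le n$ and $\ell=\lfloor k/2\rfloor$, so that $k/3\le\ell\le n/2$. A sequence $M^1,\dots,M^T$ is *feasible* if $|M^t\setminus M^{t-1}|\le k$ for all $t\ge1$. Its value is $\sum_t w^t(M^t)$. A randomized algorithm must be feasible for every outcome of its random choices.

Let $M$ be a perfect matching and $A$ a matching with $|A\setminus M|\le\ell$. To *insert $A$ into $M$*, take the missing edges $uv\in A$ one at a time and replace the current edges $uv'$ and $u'v$ by $uv$ and $u'v'$. No edge of $A$ is ever removed. The result therefore contains $A$ and has at most $k$ new edges. In particular, any perfect matching can be reached from any other within
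$$p:=\lceil n/\ell\rceil\le 4n/k$$
slots.

### 2.2. Capacity Profiles

The *capacity* $W_t$ of slot $t$ is the maximum of $w^t(M)$ over all perfect matchings $M$. We put $S=\sum_tW_t$.

A *profile* is a list $c=(c_1,\dots,c_q)$ with $c_1\ge\dots\ge c_q\ge0$ and $c_1>0$. An input *has profile $c$* if $(W_1,\dots,W_T)$ is a rearrangement of one or more copies of $c$. Every input has a profile, namely its own sorted list of capacities.

Define $F=F_c$ by
$$F(i/q)=\frac{c_1+\dots+c_i}{c_1+\dots+c_q}\qquad(i=0,\dots,q),$$
with linear interpolation in between and $F(\varphi)=1$ for $\varphi\ge1$. Thus $F(\varphi)$ is the share of $S$ carried by the best $\varphi$-fraction of the slots. The function $F$ is nondecreasing and concave with $F(0)=0$, so
$$F(\beta\varphi)\le\beta F(\varphi)\qquad\text{for }\beta\ge1.\tag{1}$$

## 3. A Guarantee for Most Time Slots

We begin with a greedy version of the online algorithm of Berger et al. (2016). In slot $t$, choose $\ell$ times a heaviest edge that is disjoint from those already chosen. Call the resulting matching $Y^t$, and let $g_t=w^t(Y^t)$.

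**Lemma 1.** *We have $g_t\ge(\ell/n)W_t$. Moreover, in any perfect matching, the edges of weight greater than $g_t/\ell$ have total weight at most $2g_t$.*

**Proof.** Let $y_1\ge\dots\ge y_\ell$ be the weights in $Y^t$, and let $\omega_1\ge\dots\ge\omega_n$ be those in a perfect matching $O$. The first $i-1$ greedy edges meet at most $2i-2$ edges of $O$, so $y_i\ge\omega_{2i-1}\ge\omega_{2i}$. Hence
$$2g_t\ge\omega_1+\dots+\omega_{2\ell}\ge(2\ell/n)\,w^t(O).$$
Since $\omega_{2\ell}\le y_\ell\le g_t/\ell$, both statements follow. □

The greedy rule has no memory. To recognize edges that are valuable repeatedly, we maintain a fractional matching $x^t$ whose entries grow multiplicatively. The main idea is to divide the growth rates by an estimate $\gamma_t$ of our own current weight. This bounds the movement in every slot, and it makes the algorithm learn fastest when it is furthest behind.

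For a vector indexed by edges, the *load* of a vertex is the sum of the entries on its incident edges. Let $\delta=1/(4n^2)$ and $x^0=0$. We read $0/0$ as $0$.

**Algorithm 1** (Fractional Update in Slot $t$)

**Require:** Weights $w^t$ and a vector $x^{t-1}\ge0$ with all loads at most 1
**Ensure:** Vectors $z^t\ge x^{t-1}$ and $x^t\le z^t$, where all loads of $x^t$ are at most 1

1. Set $\gamma_t=w^t\cdot x^{t-1}+10g_t+10w^t(M^0)$.
2. For every edge $e$, set $r^t_e=\min\{\ell w^t_e,\,g_t\}/\gamma_t$ and $z^t_e=(1+r^t_e)x^{t-1}_e+\delta$.
3. Starting from $z^t$, for each $u\in U$ whose load exceeds 1, divide the entries at $u$ by this load.
4. In the resulting vector, do the same for each $v\in V$. Call the outcome $x^t$.

We have $r^t_e\le1/10$ and $\sum_er^t_ex^{t-1}_e\le\ell$. Also $n\delta\le1/8$ and $n^2\delta=1/4$. Consequently,
$$\text{all loads of }z^t\text{ are at most }\tfrac54,\qquad\sum_e\big(z^t_e-x^{t-1}_e\big)\le\tfrac54\,\ell.\tag{2}$$

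We round by placing random *tokens* on edges. Initially there are none. By (2), the probabilities in Step 1 below sum to at most $1/4$.

**Algorithm 2** (Rounding in Slot $t$)

**Require:** The vectors $x^{t-1},z^t,x^t$, the matching $M^{t-1}$, and the current tokens
**Ensure:** A perfect matching $M^t$ with $|M^t\setminus M^{t-1}|\le k$

1. Make $\ell$ independent draws, one after another. Each draw creates at most one token, and it creates one on edge $e$ with probability $(z^t_e-x^{t-1}_e)/(5\ell)$.
2. A token on $e$ is *active* if, at the moment of its creation, no other token (active or not) lies on $e$ or on an adjacent edge. This status never changes.
3. Let $A^t$ be the set of edges carrying active tokens. Obtain $M^t$ by inserting $A^t$ into $M^{t-1}$.
4. Independently keep each token, with probability $x^t_e/z^t_e$ if it lies on $e$, and delete it otherwise.

Our online algorithm, called MIX, chooses one of three modes uniformly at random and uses it throughout:

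- keep $M^0$;
- insert $Y^t$ into $M^{t-1}$ in every slot;
- run Algorithms 1 and 2.

**Theorem 1.** *MIX is always feasible and uses $O(n^2\log n)$ expected arithmetic operations per slot. Fix any input and any feasible sequence $O^1,\dots,O^T$ starting from $O^0=M^0$. Let $o_t=w^t(O^t)$, and let $a_t=\mathbb E[w^t(M^t)]$ be the expected weight of MIX in slot $t$. Then $a_t\ge kW_t/(9n)$ for all $t$, and for every integer $1\le j\le n$,*
$$\sum_{t=1}^T\Big(\frac{o_t}{a_t}-30j\Big)^+\le210\,T\Big(1+\ln\frac nj\Big).\tag{3}$$
*In particular,*
$$\frac1T\sum_{t=1}^T\frac{o_t}{a_t}\le\min\Big\{\frac{9n}{k},\ 240(1+\ln n)\Big\}.\tag{4}$$

**Proof.** Feasibility is clear in the first two modes. In the third, consider two active tokens present at the same time. The older one was present when the younger one was created, so their edges are disjoint. Thus $A^t$ is a matching. Active tokens from earlier slots lie on edges of $M^{t-1}$, so $|A^t\setminus M^{t-1}|\le\ell$, and the insertion respects the budget.

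For the performance guarantee, define the *price* $\pi^t_v\ge0$ of a vertex $v\in U\cup V$ as the logarithm of its divisor in Step 3 or 4 of Algorithm 1. The price is zero if no division takes place. Then
$$x^t_{uv}=z^t_{uv}\exp(-\pi^t_u-\pi^t_v).\tag{5}$$

A *run* $(e,I)$ consists of an edge $e\notin M^0$ and a maximal interval $I$ of slots $t$ with $e\in O^t$. At most $k$ runs start in each slot. Fix $j$, and let $C^t$ be the set of edges $e\in O^t$ such that

- (i) $e\notin M^0$;
- (ii) $w^t_e\le g_t/\ell$;
- (iii) the current run of $e$ started in slot $t-j$ or earlier;
- (iv) $x^{t-1}_e\le1/j$.

We use four claims.

**Claim 1.** $a_t\ge\gamma_t/30$.

**Claim 2.** $w^t(O^t\setminus C^t)\le j\gamma_t$.

**Claim 3.** For every run $(e,I)$ with $e=uv$,
$$\sum_{t\in I:\ e\in C^t}\ln(1+r^t_e)\le\ln\frac{4.4n^2}{j^2}+\sum_{t\in I}(\pi^t_u+\pi^t_v).$$

**Claim 4.** $\sum_t\sum_{v\in U\cup V}\pi^t_v\le\frac54\ell T$.

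Claim 1 and Lemma 1 give $a_t\ge g_t/3\ge kW_t/(9n)$. A slot with $\gamma_t=0$ has $W_t=0$ and contributes nothing to (3).

For $e\in C^t$, condition (ii) gives $r^t_e=\ell w^t_e/\gamma_t$. Claims 1 and 2 therefore imply
$$\sum_t\Big(\frac{o_t}{a_t}-30j\Big)^+\le30\sum_t\frac{w^t(C^t)}{\gamma_t}=\frac{30}{\ell}\sum_t\sum_{e\in C^t}r^t_e.$$
Now sum Claim 3 over all runs, of which there are at most $kT\le3\ell T$. Each price occurs at most once, because $O^t$ is a matching. Using Claim 4 and $\ln(1+r)\ge0.95r$ for $0\le r\le1/10$, we obtain
$$0.95\sum_t\sum_{e\in C^t}r^t_e\le3\ell T\Big(\ln4.4+2\ln\frac nj\Big)+\frac54\ell T\le6\ell T\Big(1+\ln\frac nj\Big).$$
This proves (3), since $180/0.95<210$. Inequality (4) follows from the case $j=1$ and from $o_t\le W_t$. It remains to prove the claims.

**Proof of Claim 1.** Consider the third mode. The vectors $x^t$ and $z^t$ depend only on the input. By induction, the expected number of tokens on $e$ is $x^{t-1}_e/5$ at the start of slot $t$, grows to $z^t_e/5$ during the draws, and is $x^t_e/5$ at the end of the slot.

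Fix an edge $e$ and a draw in some slot $s\le t$. Just before this draw, the expected number of tokens on $e$ and its adjacent edges is at most $2\cdot\frac54\cdot\frac15=\frac12$, by (2). So with probability at least $1/2$ there is no such token. This event is independent of the outcome of the draw and of the coins that later decide the survival of its token. Hence, given that the draw creates a token on $e$ that is present in Step 3 of slot $t$, this token is active with probability at least $1/2$.

An edge carries at most one active token. Summing over all draws thus gives $\Pr[e\in A^t]\ge z^t_e/10\ge x^{t-1}_e/10$. Averaging over the three modes,
$$a_t\ge\tfrac13\Big(w^t(M^0)+g_t+\tfrac1{10}\,w^t\cdot x^{t-1}\Big)=\frac{\gamma_t}{30}.$$

**Proof of Claim 2.** The edges of $O^t$ violating (i) weigh at most $w^t(M^0)$. Those violating (ii) weigh at most $2g_t$, by Lemma 1. At most $jk$ edges satisfy (i) and (ii) but violate (iii), and they weigh at most $jk\,g_t/\ell\le3jg_t$. Those violating (iv) weigh at most $j\,w^t\cdot x^{t-1}$. The four bounds add up to at most $j\gamma_t$.

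**Proof of Claim 3.** Let $K=\{t\in I:e\in C^t\}$. The right-hand side of the claim is nonnegative, so we may assume $K\ne\emptyset$. Let $s=\min I$ and $t^*=\max K$. For $s-1\le t\le t^*$, put
$$\xi_t=x^t_e\exp\Big(\sum_{\tau=s}^t(\pi^\tau_u+\pi^\tau_v)\Big).$$
By (5), we have $\xi_t\ge(1+r^t_e)\xi_{t-1}+\delta$ for $s\le t\le t^*$. By (iii), all slots in $K$ are at least $s+j$. The first $j$ steps give $\xi_{s+j-1}\ge j\delta$, and therefore
$$j\delta\prod_{t\in K\setminus\{t^*\}}(1+r^t_e)\le\xi_{t^*-1}\le\frac1j\exp\Big(\sum_{t\in I}(\pi^t_u+\pi^t_v)\Big).$$
The second inequality uses (iv) in slot $t^*$. The missing factor $1+r^{t^*}_e$ is at most $1.1$, and $1.1/(j^2\delta)=4.4n^2/j^2$. Taking logarithms proves the claim.

**Proof of Claim 4.** A division at a vertex of load $L>1$ lowers the sum of all entries by $L-1\ge\ln L$. Since $x^0=0$ and $x^T\ge0$, the total decrease is at most the total increase. The latter is at most $\frac54\ell T$ by (2).

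As for the running time, $Y^t$ is found by sorting the edges. The draws can be made by binary search in a table of prefix sums. The expected number of tokens is $O(n)$, and all other steps take $O(n^2)$ operations. □

## 4. Competitive Ratios for Budget-Constrained Matchings

For real $1\le j\le n$, let
$$\lambda(j)=\frac{1+\ln(n/j)}{j}.$$
This function is decreasing. For a profile $c$, define
$$B(c)=\min_{j\in\{1,\dots,n\}}\Big\{\,j+\frac nk\,F_c\big(\lambda(j)\big)\Big\}.$$
Up to constants, $j$ is the loss factor we tolerate in a slot, and $\lambda(j)$ is the fraction of slots in which an adversary can cause a larger loss. The second term accounts for the capacity these slots can carry.

### 4.1. Randomized Algorithms

**Theorem 2.** *Let $2\le k\le n$, and let $c$ be any profile. On inputs with profile $c$, MIX is $1/(63B(c))$-competitive. No randomized online algorithm has a competitive ratio above $74/B(c)$ on these inputs, even if it is told $W_1,\dots,W_T$ in advance.*

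**Proof.** For the guarantee, apply Theorem 1 to an optimal sequence and any $j\in\{1,\dots,n\}$. Every slot with $o_t>60ja_t$ contributes more than $30j$ to (3). So there are at most $7\lambda(j)T$ such slots. By (1), their total capacity is at most $7F(\lambda(j))S$. Since $S\le(9n/k)\,\mathbb E[\mathrm{ALG}]$, we get
$$\mathrm{OPT}\le\Big(60j+63\,\frac nk\,F(\lambda(j))\Big)\mathbb E[\mathrm{ALG}].$$
Minimizing over $j$ proves the first statement.

For the second statement, we construct a random input. The edges of $K_{n,n}$ are partitioned into the $n$ perfect matchings $\{u_iv_{i+s}:1\le i\le n\}$, $s=0,\dots,n-1$, with indices taken modulo $n$. We call them *shifts*. In slot $t$ we select a nonempty set of shifts, give their edges weight $W_t/n$, and give all other edges weight zero. The capacity of the slot is then the prescribed number $W_t$.

Fix an integer $1\le j\le n/k$, and put
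$$b=\Big\lfloor\frac n{kj}\Big\rfloor\ge1,\qquad d=\Big\lfloor\log_2\frac nj\Big\rfloor\ge1,\qquad m=b(d+1).$$
The input is a sequence of independent *rounds*. A round consists of $p$ *filler slots* followed by $m$ *elimination slots*.

- In each filler slot, one shift is selected, independently and uniformly at random.
- The elimination slots form stages $0,\dots,d$ of $b$ slots each, and the selection is constant within a stage. Stage 0 uses a uniformly random set of $2^d$ shifts. Each later stage uses a uniformly random half of the preceding set.

Let $\psi=m/(m+p)$ be the fraction of elimination slots. We need the following properties.

**Lemma 2.** *(a) $\psi\ge\min\{1,\lambda(j)\}/11$.*

*(b) For every realization of the input, some feasible sequence earns $W_t$ in all elimination slots.*

*(c) In expectation over the input and its own choices, any online algorithm earns at most $3kW_t/(2n)$ in a filler slot and at most $2W_t/j$ in an elimination slot.*

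**Proof of Lemma 2.** (a) Since $d\ge1$, we have $1+\ln(n/j)\le1+(d+1)\ln2\le\frac54(d+1)$. With $b\ge n/(2kj)$ and $p\le4n/k$, this gives $m/p\ge(d+1)/(8j)\ge\lambda(j)/10$. The bound on $\psi$ follows.

(b) The single shift of stage $d$ is selected in all stages of its round. The off-line solution moves to it during the $p$ filler slots and then stays there.

(c) Let $X_t$ be the number of edges of $M^t$ in selected shifts, so that $w^t(M^t)=X_tW_t/n$. In a filler slot, each edge of $M^{t-1}$ is selected with probability $1/n$. Hence $\mathbb E[X_t]\le1+k\le3k/2$.

For elimination slots, we show $\mathbb E[X_t]\le2n/j$ by induction on the stage. During a stage the algorithm adds at most $kb\le n/j$ edges. It therefore suffices to show that the matching held just before the stage contains, in expectation, at most $n/j$ edges selected in the stage. For stage 0, this expectation is $2^d\le n/j$. In a later stage, given the entire past, each previously selected edge remains selected with probability $1/2$, and no other edge is selected. By induction the expectation is at most $\frac12\cdot2n/j$. □

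Now let $j$ be the largest integer in $\{1,\dots,n\}$ with $j\le(n/k)F(\lambda(j))$. It exists because $F(\lambda(1))=1$. We have $j\le n/k$, so the construction applies and $j+1\le n$. By maximality, $B(c)\le2(j+1)\le4j$.

Let $q$ be the length of $c$, and use $q$ rounds. As capacities take $m+p$ copies of $c$ in a fixed order, with the $qm$ largest values in the elimination slots. Lemma 2(b) gives $\mathrm{OPT}\ge F(\psi)S$ for every realization. Lemma 2(a) and (1) give
$$F(\psi)\ge\frac{F(\lambda(j))}{11}\ge\frac{jk}{11n}.$$
By Lemma 2(c), the expected value of any online algorithm is at most
$$\frac2jF(\psi)S+\frac{3k}{2n}S\le\Big(\frac2j+\frac{33}{2j}\Big)F(\psi)S\le\frac{74}{B(c)}\,F(\psi)S.$$
Hence some realization satisfies $\mathbb E[\mathrm{ALG}]\le(74/B(c))\,\mathrm{OPT}$. All realizations have the same sequence of capacities, so the bound holds even if this sequence is announced. □

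For constant capacity we can take $W_t=n$. The hard instances then have weights in $\{0,1\}$, and every slot has a perfect matching of unit-weight edges.

The construction also shows that (4) has the best possible order. Take $W_t=n$ and $j=\min\{\lfloor n/k\rfloor,\lfloor\sqrt n\rfloor\}$, and let $O^t$ be the sequence from Lemma 2(b). For any algorithm, Lemma 2(c) and Jensen's inequality show that $o_t/a_t$ has mean at least $j/2$ over the random input in each elimination slot. So on some input the left-hand side of (4) is at least $\psi j/2=\Omega(\min\{n/k,\log n\})$.

### 4.2. Deterministic Algorithms

Without randomization, no profile changes the order of the ratio.

**Proposition 3.** *For $2\le k\le n$ and every profile $c$, the optimal deterministic competitive ratio on inputs with profile $c$ lies between $\lfloor k/2\rfloor/n$ and $k/(n-1)$.*

**Proof.** The lower bound is due to Berger et al. (2016) and also follows from Lemma 1.

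For the upper bound, take $N$ copies of $c$ as capacities. In slot $t$, give weight zero to the edges of the algorithm's matching $M^{t-1}$, and weight $W_t/n$ to all other edges. Some perfect matching avoids $M^{t-1}$, so the capacity is indeed $W_t$. The algorithm earns at most $kS/n$.

The weights of all edges in slot $t$ sum to $(n-1)W_t$. Hence one of the $n$ shifts earns at least $\frac{n-1}n(S-pc_1)$ in the slots after $p$. The off-line solution can reach this shift by slot $p$. Letting $N\to\infty$ proves the claim. □

### 4.3. Evaluating the Formula

Taking $j=1$ shows that $B(c)\le1+n/k\le2n/k$ for every profile. For the profile $(1,0,\dots,0)$ of length $n$ we have $B(c)=1+n/k$, because $\lambda(j)\ge1/n$ for all $j$. So on unrestricted inputs the ratio is $\Theta(k/n)$ even with randomization. The remaining rows of Table 1 follow from Proposition 3 and the next two corollaries. All implied constants are absolute.

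**Corollary 1.** *Let $2\le k\le n$ and $\rho\in\{1,\dots,n\}$. On inputs with $\max_tW_t\le\rho S/T$, the optimal randomized competitive ratio is*
$$\Theta\left(\frac kn+\sqrt{\frac{k}{\rho\,n\ln(nk/\rho)}}\right).$$
*In particular, for constant capacity it is $\Theta\big(k/n+\sqrt{k/(n\ln n)}\big)$.*

**Proof.** These inputs satisfy $F(\varphi)\le\min\{1,\rho\varphi\}$, with equality for the profile $c=(1,0,\dots,0)$ of length $\rho$. By Theorem 2, it suffices to estimate $B(c)$ for this profile. Put
$$Q=\rho n/k,\qquad y=n/\sqrt Q=\sqrt{nk/\rho},\qquad L=1+\ln y,\qquad J=\sqrt{QL}.$$
Then $1\le L\le y$ and $1\le J\le n$, and
$$B(c)=\min_j\big\{j+\min\{n/k,\ Q\lambda(j)\}\big\}.$$
Since $n/J=y/\sqrt L$ lies between $\sqrt y$ and $y$, we have $J/2\le Q\lambda(J)\le J$.

The choice $j=\lceil J\rceil$ gives $B(c)\le3J$. Conversely, every $j$ satisfies $j\ge J$ or $Q\lambda(j)\ge J/2$. Thus $B(c)=\Theta(\min\{n/k,J\})$. Finally, $L=\Theta(\ln(nk/\rho))$ because $nk/\rho\ge2$. □

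**Corollary 2.** *Let $2\le k\le n$. On inputs for which the standard deviation of $W_1,\dots,W_T$ is at most their mean, the optimal randomized competitive ratio is $\Theta\big(k/n+(k/n)^{2/3}(\ln n)^{-1/3}\big)$.*

**Proof.** The assumption says that the mean square is at most twice the squared mean. The Cauchy–Schwarz inequality then gives $F(\varphi)\le\sqrt{2\varphi}$.

Put $L=1+\ln n$ and $J=(n/k)^{2/3}L^{1/3}$. Then $1\le J\le n$ and $(n/k)\sqrt{L/J}=J$. Since $n/J\ge(n/L)^{1/3}$, we also have $\lambda(J)=\Theta(L/J)$. The choice $j=\lceil J\rceil$ gives $B(c)=O(J)$ for every admissible profile.

Conversely, let $q=\lceil1/\lambda(J)\rceil$, and let $c=(\sqrt q,1,\dots,1)$ have length $q$. Its mean is at least 1 and its mean square is at most 2, so it is admissible. For $j\le J$,
$$F(\lambda(j))\ge F(1/q)\ge\frac1{2\sqrt q}=\Omega\Big(\min\big\{1,\sqrt{L/J}\big\}\Big).$$
Hence $B(c)=\Omega(\min\{n/k,J\})$, and Theorem 2 completes the proof. □

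## 5. Online Matchings with Elastic Reconfiguration Costs

In the second model of Berger et al. (2016) there is no budget. Instead, for a parameter $\kappa\in[0,1]$, slot $t$ earns
$$w^t(M^t)\Big(1-(1-\kappa)\frac{|M^t\setminus M^{t-1}|}{n}\Big).$$
They prove a competitive ratio of $1/9$ for $n\ge3$, and a matching deterministic upper bound for $n=3$ and $\kappa=0$. Define
$$\mu(\kappa)=\max_{0\le x\le1}x\big(1-(1-\kappa)x\big)=\begin{cases}\dfrac1{4(1-\kappa)}&\text{if }\kappa\le1/2,\\[2mm]\kappa&\text{otherwise.}\end{cases}$$

**Theorem 4.** *With elastic reconfiguration costs, the optimal deterministic and randomized competitive ratios on inputs with profile $c$ both converge to $\mu(\kappa)$ as $n\to\infty$, uniformly in $c$ and $\kappa$.*

**Proof.** For the algorithm we use the standard device of applying only part of a family of alternating cycles (see Berger et al. 2011). Let $x$ attain $\mu(\kappa)$, and let $h=\lfloor xn\rfloor-2$. Since $x\ge1/2$, we have $h\ge1$ for $n\ge6$.

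In slot $t$, take a maximum weight perfect matching $O$. Arrange its edges on a circle so that those in each component of $O\cup M^{t-1}$ appear consecutively and in their cyclic order. Some arc of $h$ edges has weight at least $hW_t/n$. The edges of this arc outside $M^{t-1}$ form, together with $M^{t-1}$, alternating cycles and at most two alternating paths. Close each path by one further edge and exchange along all resulting cycles. This changes at most $h+2\le xn$ edges. So the slot earns at least
$$\Big(x-\frac3n\Big)\big(1-(1-\kappa)x\big)W_t\ge\Big(\mu(\kappa)-\frac3n\Big)W_t.$$

For the upper bound, let $m$ be the largest integer with $m^m\le n$. We define weights by selecting shifts as in §4.1, now in rounds of $m$ slots. In the $i$th slot of a round, select $m^{m-i}$ shifts uniformly at random. They are drawn from all shifts if $i=1$, and from the preceding selection otherwise. Use $m$ copies of $c$ as capacities, with the smallest values in the first slots of the rounds. An off-line solution that uses the final shift of each round throughout that round earns at least $(1-1/m)S$.

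Let $Z_t$ be the number of edges of $M^{t-1}$ that are selected in slot $t$. Then $\mathbb E[Z_t]\le n/m$. An algorithm that changes $D$ edges in this slot earns at most
$$W_t\,\frac{Z_t+D}{n}\Big(1-(1-\kappa)\frac Dn\Big)\le W_t\Big(\frac{Z_t}n+\mu(\kappa)\Big).$$
Its competitive ratio is therefore at most $(\mu(\kappa)+1/m)/(1-1/m)$, and $m\to\infty$ as $n\to\infty$. □

## 6. Conclusions

We determined, up to an absolute constant factor, how the competitive ratio of online $k$-constrained matching depends on the distribution of slot capacities. An oblivious adversary can force a large loss on a randomized algorithm only in a small fraction of the slots, so the ratio is governed by the share of capacity that such a fraction can carry. For constant capacity, randomization improves the ratio by an unbounded factor precisely when $k=o(n/\log n)$. With elastic costs, the gain vanishes as $n\to\infty$.

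Our constants are not optimized, and we claim no practical improvement for the parameters $n=96$ and $k=32$ simulated by Berger et al. (2016). The leading constant in Corollary 1 remains open, even for constant capacity.
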